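\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PJ}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\FW}{\operatorname{FW}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Extragradient method with truncated Frank--Wolfe projections: how many inner steps are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extragradient method with feasible inexact projections of D\'iaz Mill\'an, Ferreira and Ugon computes each projection by a Frank--Wolfe loop whose length is not bounded in advance. We study how early these loops can be cut off. The feasible set is compact, the operator is $L$-Lipschitz and pseudo-monotone with respect to the solution set, and the step size is $\alpha<1/L$. In iteration $k$, the loops start at the current iterate and return their last point after at most $m_k$ steps. For nondecreasing $m_k\ge2$ with $m_{k+1}/m_k\to1$, we prove that the iterates converge on all such problems if and only if $\sum_k m_k^{-1/2}<\infty$. In particular, $k^2\log^2k$ inner steps are not enough, already in $\R^7$. For every constant budget $m\ge3$ and every $\mu\le L/400$, we construct an affine $\mu$-strongly monotone problem on a polytope in $\R^6$ on which the method cycles. If $\alpha L\le1/2$ and $m$ is large, the error of this cycle is the worst possible up to an absolute constant. Finally, when the linear oracle returns extreme points, a single problem in $\R^3$ defeats all inner stopping rules that use boundedly many steps.
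\end{abstract}

\noindent\textbf{Keywords:} variational inequality problem, extragradient method, Frank--Wolfe algorithm, feasible inexact projection, lower bound.

\section{Introduction}
Let $\CC\subset\R^n$ be a nonempty compact convex set and $F:\R^n\to\R^n$ an operator. The variational inequality problem VIP$(F,\CC)$ asks for a point $x^*\in\CC$ with
\[
\langle F(x^*),x-x^*\rangle\ge0,\qquad\forall x\in\CC .
\]
Its solution set is written $\CC^*$.

Korpelevich's extragradient method \cite{Kor} solves this problem with two projections onto $\CC$ per iteration. D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} replaced them by feasible inexact projections, defined through a relative error test and computed by the Frank--Wolfe (FW) algorithm \cite{FW}. For constant step sizes, they proved that the iterates converge when $F$ is Lipschitz continuous and pseudo-monotone with respect to $\CC^*$. Their theorem requires every inner loop to run until the test is met, and the test tightens as the outer steps shrink. The cost can be large: one planar experiment in \cite[Table 1]{DFU} spends about $10^7$ FW steps on $109$ outer iterations. It is therefore natural to ask whether the theorem survives when the loops of iteration $k$ are also stopped after a prescribed number $m_k$ of steps, which we call the \emph{budget}.

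Several results suggest that a small budget could suffice. Chen and Loris \cite{CL} proved that a nested primal--dual method converges with any fixed number of warm-started inner iterations, and Machart, Anthoine and Baldassarre \cite{MAB} made a case for constant budgets in inexact proximal methods. For monotone variational inequalities, FW applied directly, with vanishing step sizes and one oracle call per iteration, has recently been analyzed by Hough \cite{Hou} and Harks \cite{Har}. Other projection-free schemes appear in \cite{BMG,DM}. On the negative side, FW can be slow \cite{CC,Hal}, and Bolte, Combettes and Pauwels \cite{BCP} showed that its iterates need not converge on smooth convex problems. These negative results concern a single run of FW. To our knowledge, no lower bound is known on the budgets that make the nested method converge.

The purpose of this paper is to give such bounds for the constant step size method of \cite{DFU}. We let the inner loops start at the current iterate, a choice that \cite{DFU} leaves free, and return their last point. Let $L$ be the Lipschitz constant, $\alpha<1/L$ the step size and $D$ the diameter of $\CC$. We prove the following.
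\begin{enumerate}
\item Let $m_k\ge2$ be nondecreasing with $m_{k+1}/m_k\to1$. The iterates converge on all problems of the above class if and only if
\[
\sum_k m_k^{-1/2}<\infty
\]
(Corollary~\ref{cor:main}). Sufficiency is a standard summable-error argument. Necessity is our main result (Theorem~\ref{th:drift}): when the series diverges, there is a problem in $\R^7$ on which the cluster points fill a segment.
\item Strong monotonicity does not rescue a constant budget $m\ge3$. For $\mu\le L/400$, the method cycles on an affine $\mu$-strongly monotone problem over a polytope in $\R^6$ (Theorem~\ref{th:cycle}). If $\alpha L\le1/2$ and $m$ is large, the worst asymptotic error is $D/(\alpha\mu\sqrt m)$ up to absolute constants.
\item A different stopping rule does not rescue a bounded budget either. On one fixed problem in $\R^3$, with an oracle that returns extreme points, every rule using between $1$ and $m$ steps leaves an error of order at least $m^{-1/2}$ (Theorem~\ref{th:frustum}).
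\end{enumerate}
The operators in the first and third examples satisfy the hypotheses of \cite{DFU}; we do not claim that they are monotone.

Our constructions borrow several ideas. The zigzagging of FW is classical \cite{CC}. Slow oscillation along a segment of solutions is the form of divergence found in \cite{BCP}, and, as there, we avoid adversarial tie-breaking. Long slow phases of FW ended by a jump were studied on the ball by Halbey et al.\ \cite{Hal}, who tune the starting point to postpone the jump. Prescribing an orbit and then interpolating the problem data is a familiar route to counterexamples; see \cite{GDT}. Here we make the jump happen exactly at the last permitted step, in every outer iteration, on one feasible set.

Section~\ref{sec:pre} collects notation and known facts. Section~\ref{sec:fw} studies the truncated FW algorithm, and Section~\ref{sec:eg} states the outer method and proves the upper bounds. Bounded budgets are treated in Section~\ref{sec:bounded} and growing budgets in Section~\ref{sec:growing}. Section~\ref{sec:concl} lists what remains open.

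\section{Preliminaries}\label{sec:pre}
We write $\PJ_\CC$ for the Euclidean projection onto $\CC$ and $D>0$ for the diameter of $\CC$. We identify $\R^2$ with $\mathbb C$, with the real inner product and imaginary unit $\ii$.

\begin{definition}
Let $L>0$. The problem VIP$(F,\CC)$ is \emph{$L$-admissible} if $\CC$ is compact and convex, $F$ is $L$-Lipschitz on $\CC$, and $F$ is pseudo-monotone with respect to $\CC^*$. The last condition means that $\CC^*\ne\varnothing$ and $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\CC$ and $x^*\in\CC^*$.
\end{definition}

We shall also consider the stronger condition that, for some $x^*\in\CC^*$ and $0<\mu\le L$,
\begin{equation}\label{eq:strong}
\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad\forall x\in\CC .
\end{equation}
It implies $\CC^*=\{x^*\}$, and it holds if $F$ is $\mu$-strongly monotone. The next lemma gathers three classical facts: the quasi-Fej\'er principle \cite{Com}, Kirszbraun's theorem \cite{Kir} and the Abel--Dini theorem \cite{Kno}.

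\begin{lemma}\label{le:classical}
\begin{enumerate}
\item[(i)] If $\bar x$ is a cluster point of $(x^k)$ and $\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+\epsilon_k$ with $\epsilon_k\ge0$ summable, then $x^k\to\bar x$.
\item[(ii)] A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
\item[(iii)] If $b_k>0$ and $\sum_kb_k=\infty$, then $\sum_kb_k/(b_1+\dots+b_k)=\infty$.
\end{enumerate}
\end{lemma}

\section{Truncated Frank--Wolfe projection}\label{sec:fw}
In \cite{DFU}, a point $w\in\CC$ is a feasible inexact projection of $v$ relative to $x\in\CC$, with tolerance $\gamma$, if $\langle v-w,z-w\rangle\le\gamma\|w-x\|^2$ for all $z\in\CC$. Algorithm~\ref{alg:fw} is the procedure used there to find such a point, started at $x$ and given a budget $m$.

\begin{algorithm}[ht]
\caption{Truncated FW projection $\FW(x,v,\gamma,m)$}\label{alg:fw}
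\begin{algorithmic}[1]
\State Set $w_0=x$ and $\ell=0$.
\State Obtain $z_\ell\in\arg\max_{z\in\CC}\langle v-w_\ell,z\rangle$ from a linear oracle, and compute the \emph{gap} $g_\ell=\langle v-w_\ell,z_\ell-w_\ell\rangle$.
\State If $g_\ell\le\gamma\|w_\ell-x\|^2$ (the \emph{test}) or $\ell=m$, return $w_\ell$.
\State Set $\tau_\ell=\min\{1,g_\ell/\|z_\ell-w_\ell\|^2\}$ and $w_{\ell+1}=w_\ell+\tau_\ell(z_\ell-w_\ell)$. Increase $\ell$ by one and go to Step 2.
\end{algorithmic}
\end{algorithm}

Note that $w_{\ell+1}$ is the point of the segment $[w_\ell,z_\ell]$ nearest to $v$, and that the test fails at $\ell=0$ whenever $g_0>0$. We call $v$ the \emph{target} and $v-w_\ell$ the \emph{residual}. The following estimates are standard; see \cite{Jag}.

\begin{lemma}\label{le:fw}
Let $\bar w=\PJ_\CC(v)$. For $\ell\ge1$, there hold:
\begin{enumerate}
\item[(i)] $\|v-w_\ell\|^2+\|w_\ell-w_{\ell-1}\|^2\le\|v-w_{\ell-1}\|^2$, and hence $\|w_\ell-x\|\le2\|v-x\|$;
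\item[(ii)] $\|w_\ell-\bar w\|^2\le\min\{g_\ell,4D^2/\ell\}$;
\item[(iii)] $g_\ell\le2D^2/\sqrt\ell$ and $\min_{1\le j\le\ell}g_j\le16D^2/\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is the projection inequality for $[w_{\ell-1},z_{\ell-1}]$. Put $E_\ell=\frac12\|v-w_\ell\|^2-\frac12\|v-\bar w\|^2$, continuing the recursion past Step 3 if necessary. Then $\frac12\|w_\ell-\bar w\|^2\le E_\ell\le g_\ell$, and $E_{\ell+1}\le E_\ell-\tau g_\ell+\tau^2D^2/2$ for all $\tau\in[0,1]$. The choices $\tau=2/(\ell+2)$ and $\tau=\min\{1,g_\ell/D^2\}$ give, for $\ell\ge1$,
\begin{equation}\label{eq:E}
E_\ell\le\frac{2D^2}{\ell+2},\qquad \min\Big\{\frac{g_\ell^2}{2D^2},\frac{g_\ell}2\Big\}\le E_\ell-E_{\ell+1}.
\end{equation}
Adding $\langle v-w_\ell,\bar w-w_\ell\rangle\le g_\ell$ to $\langle v-\bar w,w_\ell-\bar w\rangle\le0$ completes (ii). The first bound in (iii) follows from \eqref{eq:E} and $\ell+2\ge2\sqrt\ell$. For the second, $E_{\lceil\ell/2\rceil}\le4D^2/\ell$, so $E_j-E_{j+1}\le8D^2/\ell^2$ for some $\lceil\ell/2\rceil\le j\le\ell$. Now use \eqref{eq:E} again.
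\end{proof}

The next lemma is the tool behind Theorems~\ref{th:cycle} and~\ref{th:drift}. FW zigzags between the two ends of a long segment, which lies at height $\beta$ above a third point $\hat w+c_0$. By adjusting $\beta$, we prescribe the step at which the oracle first prefers the third point.

\begin{lemma}\label{le:timer}
Let $u,e$ be orthonormal vectors, and let $c_0,r$ be orthogonal to $u$, with $\Gamma:=-\langle r,e\rangle>0$ and $S:=\langle r,c_0\rangle>0$. Let $\Lambda,s_0>0$ and an integer $q\ge1$ satisfy
\begin{equation}\label{eq:timer}
\|c_0\|+\frac S\Gamma\le\frac12\min\{\sqrt S,\Gamma\},\qquad \varrho:=\frac{s_0}\Lambda+\frac{3qS}{\Lambda^2}\le\frac14 .
\end{equation}
Given a point $\hat w$ and $\beta\in I:=[S/(4\Gamma),3S/(4\Gamma)]$, put
\[
c=c_0+\beta e,\qquad v=\hat w+r,\qquad w_0=\hat w-s_0u,\qquad z_\ell=\hat w+c+(-1)^\ell\Lambda u,
\]
and let $w_{\ell+1}$ be the point of $[w_\ell,z_\ell]$ nearest to $v$. Then:
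\begin{enumerate}
\item[(i)] for $1\le\ell\le q$, we have $w_\ell=\hat w+(1-\vartheta_\ell)c-(-1)^\ell s_\ell u$, where $0\le1-\vartheta_\ell\le\varrho$ and $0<s_\ell\le2S/\Lambda$; moreover, $\Gamma_\ell:=-\langle v-w_\ell,e\rangle$ satisfies $|\Gamma_\ell-\Gamma|\le\Gamma/8$;
\item[(ii)] there is $\beta\in I$ such that $\langle v-w_\ell,z_\ell-(\hat w+c_0)\rangle$ is positive for $1\le\ell<q$ and negative for $\ell=q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_0=\langle r,c\rangle=S-\Gamma\beta\in[S/4,3S/4]$. By \eqref{eq:timer}, we have $\|c\|^2\le G_0<\Lambda^2/4$ and $\|c\|\le\Gamma/2$. Hence
\[
G(\vartheta):=\vartheta\big(G_0-(1-\vartheta)\|c\|^2\big)
\]
is increasing on $[0,1]$ and lies between $\vartheta^2G_0$ and $G_0$.

The point $w_0$ has the form in (i) with $\vartheta_0=1$. Suppose that $w_\ell$ has this form with $\vartheta_\ell\in(0,1]$ and $s_\ell>0$. The points of $[w_\ell,z_\ell]$ are
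\[
w=\hat w+(1-\vartheta)c+(-1)^\ell su,\qquad \vartheta=\vartheta_\ell\frac{\Lambda-s}{\Lambda+s_\ell},\qquad -s_\ell\le s\le\Lambda,
\]
and they satisfy $\langle v-w,z_\ell-w\rangle=G(\vartheta)-s(\Lambda-s)$. This is positive at $s=0$ and negative at $s=\Lambda/2$. So $w_{\ell+1}$ has the required form, with
\[
0<s_{\ell+1}<\frac\Lambda2,\qquad s_{\ell+1}(\Lambda-s_{\ell+1})=G(\vartheta_{\ell+1}),\qquad 0<\vartheta_\ell-\vartheta_{\ell+1}\le\frac{s_\ell+s_{\ell+1}}\Lambda
\]
and $\vartheta_{\ell+1}>0$. In particular, $s_1>s_2>\cdots$ and $\vartheta_\ell^2G_0\le\Lambda s_\ell\le2G_0$ for $\ell\ge1$. Summation gives $1-\vartheta_q\le s_0/\Lambda+4qG_0/\Lambda^2\le\varrho$. Since $\Gamma_\ell=\Gamma+(1-\vartheta_\ell)\langle c,e\rangle$, item (i) follows.

The inner product in (ii) equals $\Lambda s_\ell-\beta\Gamma_\ell$. It therefore has the sign of $Q_\ell-\beta$, where
\[
Q_\ell:=\frac{\Lambda s_\ell}{\Gamma_\ell}=\frac\Lambda{\Lambda-s_\ell}\cdot\big(G_0-(1-\vartheta_\ell)\|c\|^2\big)\cdot\frac{\vartheta_\ell}{\Gamma+(1-\vartheta_\ell)\langle c,e\rangle},\qquad\ell\ge1 .
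\]
The three factors are positive and decrease with $\ell$, the last one because $\Gamma+\langle c,e\rangle>0$. Thus $Q_1>\dots>Q_q$. Each $Q_\ell$ is continuous in $\beta$, and the bounds above give
\[
\frac{G_0}{2\Gamma}\le Q_\ell\le\frac{16G_0}{7\Gamma},\qquad1\le\ell\le q.
\]
At the left end of $I$ we have $G_0=3\Gamma\beta$, so all $Q_\ell>\beta$. At the right end $G_0=\Gamma\beta/3$, so all $Q_\ell<\beta$. If $q=1$, take the right end. Otherwise, the intermediate value theorem gives $\beta\in I$ with $\beta=(Q_{q-1}+Q_q)/2$, which proves (ii).
\end{proof}

\section{Extragradient method with truncated projections}\label{sec:eg}
The method under study is Algorithm~\ref{alg:eg}.

\begin{algorithm}[ht]
\caption{Extragradient method with truncated projections}\label{alg:eg}
\begin{algorithmic}[1]
\State Take $\alpha>0$, a summable sequence $a_k\ge0$, integers $m_k\ge1$ and $x^1\in\CC$.
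\State For $k=1,2,\dots$, choose $\gamma_k\ge0$ with $\gamma_k\|F(x^k)\|^2\le a_k$, and compute
\begin{align*}
y^k&=\FW\big(x^k,\,x^k-\alpha F(x^k),\,\gamma_k,\,m_k\big),\\
x^{k+1}&=\FW\big(x^k,\,x^k-\alpha F(y^k),\,\gamma_k,\,m_k\big).
\end{align*}
\end{algorithmic}
\end{algorithm}

With $m_k=\infty$ this is \cite[Algorithm 1]{DFU}, apart from two details. We do not impose the additional bound $\gamma_k<\bar\gamma<1/2$, since all our results hold for every choice of $\gamma_k$ allowed in Step 2. We also omit the outer stopping test. No iterate in our examples is a solution, so stopping would not help there.

\subsection{Convergence analysis}
The upper bounds follow by inserting Lemma~\ref{le:fw} into the usual analysis of the extragradient method \cite{Kor,DFU}.

\begin{theorem}\label{th:upper}
Apply Algorithm~\ref{alg:eg} to an $L$-admissible problem, with $\alpha L<1$.
\begin{enumerate}
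\item[(i)] If $m_k\to\infty$, then $\dist(x^k,\CC^*)\to0$.
\item[(ii)] If $\sum_km_k^{-1/2}<\infty$, then $(x^k)$ converges to a solution.
\item[(iii)] If \eqref{eq:strong} holds, $\alpha L\le1/2$ and $m_k\ge m$ for all $k$, then
\[
\limsup_{k\to\infty}\|x^k-x^*\|\le\frac{7D}{\alpha\mu\sqrt m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x,y,x^+$ for $x^k,y^k,x^{k+1}$. Lemma~\ref{le:fw}(i) gives $\|y-x\|\le2\alpha\|F(x)\|$, hence $\|F(y)\|\le3\|F(x)\|$ and $\|x^+-x\|\le6\alpha\|F(x)\|$. So a loop stopped by the test ends with gap at most $36\alpha^2a_k$. By Lemma~\ref{le:fw}(iii), both final gaps are always at most
\[
\epsilon_k:=36\alpha^2a_k+2D^2m_k^{-1/2}.
\]
For $x^*\in\CC^*$, add the inequalities $\langle x-\alpha F(y)-x^+,x^*-x^+\rangle\le\epsilon_k$ and $\langle x-\alpha F(x)-y,x^+-y\rangle\le\epsilon_k$. Expanding the inner products, we obtain
\begin{multline*}
\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2-\|x^+-y\|^2\\
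+2\alpha\langle F(x)-F(y),x^+-y\rangle-2\alpha\langle F(y),y-x^*\rangle+4\epsilon_k .
\end{multline*}
Lipschitz continuity then yields
\begin{equation}\label{eq:fejer}
\|x^+-x^*\|^2\le\|x-x^*\|^2-(1-\alpha^2L^2)\|x-y\|^2-2\alpha\langle F(y),y-x^*\rangle+4\epsilon_k .
\end{equation}

(i) Here $\epsilon_k\to0$, and $\|y-\PJ_\CC(x-\alpha F(x))\|^2\le\epsilon_k$ by Lemma~\ref{le:fw}(ii). Fix $\delta>0$. By compactness, $\|x-\PJ_\CC(x-\alpha F(x))\|$ is bounded away from zero on $\{x\in\CC:\dist(x,\CC^*)^2\ge\delta\}$. So, for large $k$, \eqref{eq:fejer} shows that $\dist(x^k,\CC^*)^2$ drops by a fixed amount whenever it is at least $\delta$, and otherwise grows by less than $\delta$. Its upper limit is therefore at most $2\delta$.

(ii) By (i), some cluster point lies in $\CC^*$. Apply \eqref{eq:fejer} and Lemma~\ref{le:classical}(i).

(iii) Let $\hat y,\hat x$ be the points of an exact extragradient step from $x$. They satisfy \eqref{eq:fejer} with $\epsilon_k=0$. Since $2\alpha\mu\le1$,
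\[
\|\hat x-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-\hat y\|^2-2\alpha\mu\|\hat y-x^*\|^2\le\big(1-\tfrac67\alpha\mu\big)\|x-x^*\|^2 .
\]
For large $k$, both loops end within $2D/\sqrt m$ of the projections of their targets, by Lemma~\ref{le:fw}(ii). Hence $\|x^+-\hat x\|\le3D/\sqrt m$, and
\[
\|x^+-x^*\|\le\big(1-\tfrac37\alpha\mu\big)\|x-x^*\|+3D/\sqrt m .
\]
The claim follows.
\end{proof}

\begin{remark}\label{rem:best}
Suppose that a loop which exhausts its budget returns the point of smallest gap among $w_1,\dots,w_{m_k}$ instead of the last one. By Lemma~\ref{le:fw}(iii), we may then take $\epsilon_k=36\alpha^2a_k+16D^2/m_k$. For this variant, item (ii) holds as soon as $\sum_k1/m_k<\infty$.
\end{remark}

\section{Lower bounds for bounded budgets}\label{sec:bounded}
\subsection{One problem for all stopping rules}
In our first example the solution lies on the floor of $\CC$. The first FW step of each loop lifts the iterate, and near the solution the remaining steps cannot bring it back down.

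\begin{theorem}\label{th:frustum}
Let $L>0$. There are an $L$-admissible problem in $\R^3$ satisfying \eqref{eq:strong}, a set $\Omega\subset\CC$ with nonempty interior and an absolute constant $c>0$ with the following property. Let $0<\alpha<1/L$, $m\ge1$ and $x^1\in\Omega$. Run Algorithm~\ref{alg:eg} with an oracle that returns extreme points, letting each inner loop output any one of its iterates $w_1,\dots,w_m$. Then
\[
\limsup_{k\to\infty}\|x^k-x^*\|\ge c/\sqrt m .
\]
\end{theorem}

\begin{proof}
Let $\kappa>0$ be a small absolute constant; the constants in $O(\cdot)$ are absolute and independent of $\kappa$. Let $\Pi_r$ be the projection of $\mathbb C$ onto the disc $\{|\xi|\le r\}$. Put
\[
\CC=\{(\xi,h)\in\mathbb C\times\R:0\le h\le\kappa,\ |\xi|\le1+h/\kappa\},
\]
\[
F=\frac{\kappa L}3\Psi,\qquad\Psi(\xi,h)=\big((1-\ii)\xi-2\Pi_{\kappa|h|}(\xi),\ 2\kappa^2h\big).
\]
The extreme points of $\CC$ form the circles $\{|\xi|=1,h=0\}$ and $\{|\xi|=2,h=\kappa\}$. Since $\xi\mapsto\xi-2\Pi_r(\xi)$ is nonexpansive and $\Pi_r(\xi)$ is $1$-Lipschitz in $r$, the map $\Psi$ is $3$-Lipschitz. Moreover, $\Psi(0)=0$ and, on $\CC$,
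\[
\langle\Psi(x),x\rangle\ge|\xi|^2-2\kappa h|\xi|+2\kappa^2h^2\ge\kappa^2\|x\|^2/3 .
\]
So \eqref{eq:strong} holds with $x^*=0$. Let
\[
\Omega=\{(\xi,h):0<h\le\kappa,\ \kappa h/2\le|\xi|\le\kappa\},\qquad t=\alpha\kappa L/3<\kappa.
\]

Consider an iteration from $x=(\xi,h)\in\Omega$ to $x^+=(\xi^+,h^+)$. The first component of $-\alpha F(x)$ is
\[
d=t(\ii+\chi)\xi,\qquad\chi=2\min\{1,\kappa h/|\xi|\}-1\in[-1,1].
\]
Put $\delta=|d|\in[t|\xi|,\sqrt2\,t|\xi|]$. The second component is at most $4\kappa\delta$ in absolute value. Since $\|y-x\|=O(\delta)$ and $\alpha F$ is $\kappa$-Lipschitz, the target of the second loop is $v=x+(d,0)+O(\kappa\delta)$. Hence $z_0$ lies on the upper circle, and $z_0-x=(2d/\delta,0)+O(\kappa)$. It follows that $\tau_0=(\frac12+O(\kappa))\delta$ and $\|v-w_1\|=O(\kappa\delta)$. By Lemma~\ref{le:fw}(i), all later iterates are at least as close to $v$, so
\[
|\xi^+|=\big(1+t\chi+O(\kappa t)\big)|\xi|,\qquad h^+=h+O(\kappa t|\xi|).
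\]
Extreme points are at distance at least $1/2$ from every $w_\ell$. Thus $\tau_\ell\le2\|w_{\ell+1}-w_\ell\|<1$. Lemma~\ref{le:fw}(i) and the Cauchy--Schwarz inequality give $\sum_{1\le\ell<m}\tau_\ell\le K\kappa\delta\sqrt m$ with $K$ absolute. The height of $w_1$ is $h_1=h+\tau_0(\kappa-h)$, and step $\ell$ keeps at least a fraction $1-\tau_\ell$ of the height. Therefore
\begin{equation}\label{eq:height}
h^+>0,\qquad h^+\ge h_1\big(1-K\kappa\delta\sqrt m\big).
\end{equation}

We check that $x^+\in\Omega$. If $|\xi|\le\kappa h$, then $\chi=1$ and $|\xi|-\kappa h/2$ increases. Otherwise this quantity exceeds $|\xi|/2$ and changes by $O(t|\xi|)$. If $|\xi|\ge\kappa/2$, then $\chi\le4\kappa-1$ and $|\xi^+|<|\xi|$. Otherwise $|\xi^+|\le2|\xi|<\kappa$. So all iterates stay in $\Omega$.

Let $c=\min\{\kappa/2,1/(20K)\}$ and suppose that $\|x\|\le c/\sqrt m$. Then $h+\kappa\delta/5\le h_1\le2c/\sqrt m$, and \eqref{eq:height} gives
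\[
h^+\ge h+\kappa\delta/10\ge(1+\kappa^2t/20)\,h .
\]
The height grows geometrically in the ball $\|x\|\le c/\sqrt m$, so the iterates cannot remain there from some index on.
\end{proof}

\subsection{A cycle for an affine strongly monotone operator}
We now show that Theorem~\ref{th:upper}(iii) is sharp for large $m$, even for affine operators on polytopes.

\begin{theorem}\label{th:cycle}
Let $0<\alpha<1/L$, $0<\mu\le L/400$, $m\ge3$ and $(a_k)$ be given. There are a polytope $\CC\subset\R^6$, an affine, $L$-Lipschitz and $\mu$-strongly monotone operator $F$, and $x^1\in\CC$ such that Algorithm~\ref{alg:eg} with $m_k\equiv m$ generates a nonconstant periodic sequence. All oracle answers used to take a step are unique. If $m\ge m_0$, where $m_0$ depends only on $\alpha\mu$, then
\[
\limsup_{k\to\infty}\|x^k-x^*\|\ge\frac D{420\,\alpha\mu\sqrt m}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the orbit.} Let $t=2\alpha\mu<1/200$. Choose an integer $N$ with $\phi:=2\pi/N\in[10t,20t]$, and let $\rho=1/|\ii\phi-t|\ge1/(42\alpha\mu)$. Define $2N$-periodic sequences by
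\[
\xi_{2k}=\rho\exp(\ii k\phi),\qquad\xi_{2k+1}=\rho\exp\big(\ii(k+\tfrac9{10})\phi\big),\qquad d_j=(\ii\phi-t)\xi_{j-1}.
\]
The $2N$ vectors $d_j$ have unit length and mutual angles at least $\phi/10$. Let $j'$ be the largest even integer smaller than $j$. Then
\begin{equation}\label{eq:quarter}
|\xi_j-\xi_{j'}-d_j|\le1/4 .
\end{equation}
Indeed, the left side is at most $\rho(\phi/10+\phi^2/2+t)$ for odd $j$ and at most $\rho(3\phi^2/2+t)$ for even $j$, while $\phi\le1/10$, $t\le\phi/10$ and $\rho\phi\le1$.

\emph{Step 2: the problem.} Choose $\Gamma\ge3$ with $20\alpha^2\max_ka_k\le(\Gamma-1)^2$, and put
\[
\Lambda=4\sqrt m,\quad s_0=\frac1\Lambda,\quad S=\frac14-s_0^2,\quad H=\frac S\Gamma,\quad\Gamma_*=\Gamma-H,\quad M=\frac{3\rho}{1-\cos(\phi/10)}.
\]
Then $S>1/5$, $H<1/12$ and $M>10\rho>10$. In coordinates $(\xi,\sigma,\zeta,h)\in\mathbb C^2\times\R^2$, define
\[
-\alpha F(\xi,\sigma,\zeta,h)=\big((\ii\phi-t)\xi,\ \varepsilon(\ii\phi-t)\xi-t\sigma,\ -t\zeta,\ -\Gamma_*-th\big).
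\]
For $0\le\varepsilon\le\alpha\mu$, this operator is $\mu$-strongly monotone and $43\mu$-Lipschitz. Let $\CC$ be the convex hull of the points
\begin{align*}
P_j&=(\xi_j,\varepsilon^2d_j,0,0),&A_j&=P_{j'}+8M(d_j/2,0,-s_0,H),\\
Z_j^\pm&=(\xi_{j'}+d_j,\varepsilon^2d_j,\pm\Lambda,\beta),&B_j&=P_{j'}+(Md_j,0,-s_0,H).
\end{align*}
The number $\beta\in(0,H)$ is chosen below. If $m=3$, the points $Z_j^\pm$ are omitted.

We claim that, for small $\varepsilon>0$ and all $\gamma\le1/20$,
\begin{equation}\label{eq:claim}
\FW(P_{j'},v,\gamma,m)=P_j,\qquad\text{where }v=P_{j'}-\alpha F(P_{j-1}).
\end{equation}
Since $\|F(P_j)\|\ge(\Gamma-1)/\alpha$, the tolerances chosen at these points are at most $1/20$. So, starting from $x^1=P_2$, the claim gives $x^k=P_{2k}$ and $y^k=P_{2k+1}$.

\emph{Step 3: the loop for $\varepsilon=0$.} The \emph{value} of a point is its inner product with the current residual. The first residual is $(d_j,0,0,-\Gamma_*)$. Since $\Gamma_*H<1/4$, the value of $A_j$ is at least $2M-\rho$. It exceeds the values of the other $A_i$, because $M(1-\langle d_i,d_j\rangle)\ge3\rho$. The remaining points have value at most $M+\rho$. Thus the oracle returns $A_j$, and the identity $s_0^2+\Gamma H=1/4$ gives
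\[
w_1=P_{j'}+(d_j/2,0,-s_0,H),\qquad v-w_1=(d_j/2,0,s_0,-\Gamma).
\]
Now $B_j$ has value at least $(M-\rho)/2-1/4$ and beats the other $B_i$. All remaining points have value at most $(\rho+3)/2$. Thus the oracle returns $B_j$, and
\[
w_2=P_{j'}+(d_j,0,-s_0,H),\qquad v-w_2=(0,0,s_0,-\Gamma).
\]
If $m\ge4$, apply Lemma~\ref{le:timer} from $w_2$. Take for $u,e$ the unit vectors of the $\zeta$- and $h$-axes, and
\[
\hat w=(\xi_{j'}+d_j,0,0,H),\qquad c_0=-He,\qquad r=-\Gamma e,\qquad q=m-3 .
\]
Conditions \eqref{eq:timer} hold, and the same $\beta$ serves for all $j$. At $w_{2+\ell}$, $0\le\ell\le q$, the residual is $(0,0,(-1)^\ell s_\ell,-\Gamma_\ell)$, with $\Gamma_0=\Gamma$. All $P_i$ have value zero. All $A_i$ and $B_i$ have negative value: this is clear for $\ell=0$, and $s_0s_\ell\le2S/\Lambda^2<\Gamma_\ell H$ for $\ell\ge1$. The points $Z_i^\pm$ of sign $(-1)^\ell$ have value $\Lambda s_\ell-\beta\Gamma_\ell$, and those of the other sign have less. This value is $1-\beta\Gamma>0$ for $\ell=0$. By the lemma, it is positive for $1\le\ell<q$ and negative for $\ell=q$.

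Consequently, if ties are resolved in favor of the index $j$, the loop alternates between $Z_j^+$ and $Z_j^-$ for $m-3$ steps and then selects $P_j$. For $m=3$, it selects $P_j$ at $w_2$. The points $w_2,\dots,w_{m-1}$ have height at least $3H/4$, and $\frac34\Gamma_*H>1/8$. Hence $g_\ell>1/8$ for all $\ell<m$, while $\|w_\ell-P_{j'}\|^2<2$, so the test fails. By \eqref{eq:quarter},
\[
\langle v-P_j,P_j-w_{m-1}\rangle\ge\tfrac34\Gamma_*H-\tfrac1{16}>0 .
\]
Therefore $\tau_{m-1}=1$ and $w_m=P_j$.

\emph{Step 4: removal of the ties.} Let $\varepsilon>0$, and follow the same list of points $A_j,B_j,Z_j^\pm,P_j$. The iterates depend continuously on $\varepsilon$, so the finitely many strict inequalities of Step 3 persist for small $\varepsilon$. The formulas for $w_1$ and $w_2$ remain exact, because the first two directions have no $\sigma$-component. At $w_2,\dots,w_{m-1}$, the $\xi$-component of the residual is then exactly zero, and its $\sigma$-component is $\varepsilon d_j+O(\varepsilon^2)$. Within each formerly tied family, the values differ only through the term $\varepsilon^3(\langle d_j,d_i\rangle+O(\varepsilon))$, which is strictly largest for $i=j$. This proves \eqref{eq:claim} and the uniqueness of the answers.

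Finally, the $\xi_{2k}$ form a regular polygon of radius $\rho$, so $\max_k\|P_{2k}-x^*\|\ge\rho$. If $m\ge m_0:=9M^2$, all vertices have norm at most $5\sqrt m$. Then $D\le10\sqrt m$, and the bound follows.
\end{proof}

\begin{remark}
All comparisons above are strict, and each loop ends on a vertex. So the cycle is stable: every $x^1\in\CC$ sufficiently close to $P_2$ falls exactly onto it after one iteration.
\end{remark}

\section{Lower bound for growing budgets}\label{sec:growing}
When $m_k\to\infty$, the iterates approach $\CC^*$ by Theorem~\ref{th:upper}(i). We show that they may still wander along $\CC^*$ forever.

\begin{theorem}\label{th:drift}
Suppose that $2\le m_k\le M_k$, where $(M_k)$ is nondecreasing, $M_{k+1}/M_k\to1$ and $\sum_kM_k^{-1/2}=\infty$. Let $\alpha,L>0$ and $(a_k)$ be given. There are an $L$-admissible problem in $\R^7$, whose solution set is a segment of length one, and a point $x^1\in\CC$ such that every solution is a cluster point of the sequence generated by Algorithm~\ref{alg:eg}. This holds whichever maximizers the oracle returns.
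\end{theorem}

In the example, the second loop of each iteration zigzags until one step is left. That step jumps to a new extreme point, slightly displaced in the direction of $\CC^*$, and no step remains to undo the displacement. To keep the loops of different iterations from interfering, we place the iterates over a spiral with well separated points.

\begin{lemma}\label{le:spiral}
Let $(M_k)$ be as in Theorem~\ref{th:drift} and $0<\varepsilon<1/10$. There are sequences $\delta_k>0$, $\theta_k>0$ and $\xi_k\in\mathbb C\setminus\{0\}$, all tending to zero, such that, with $T_k:=\ii\delta_k\xi_k/|\xi_k|$:
\begin{enumerate}
\item[(i)] $(\delta_k)$ decreases, $\delta_{k+1}/\delta_k\to1$, $\sum_k\delta_k=\infty$ and $M_k\delta_k^2\to0$;
\item[(ii)] $\delta_k=o(|\xi_k|)$, $|\xi_k|^2=o(\delta_k\theta_k)$ and $\theta_{k+1}-\theta_k=o(\delta_k)$;
\item[(iii)] both $\xi_{k+1}-\xi_k$ and $\xi_k-\xi_{k-1}$ equal $T_k+o(\delta_k)$;
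\item[(iv)] $|T_j-T_k|\le2\varepsilon|\xi_j-\xi_k|$ for all $j,k$, and $\inf_{j>k}|\xi_j-\xi_k|\ge(1-o(1))\delta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
b_k=\frac1{k+\sqrt{M_k}},\quad\Sigma_k=\sum_{j\le k}b_j,\quad\delta_k=\frac{b_k}{\Sigma_k},\quad\theta_k=\Sigma_k^{-1/2},\quad\Delta_k=\sum_{j\ge k}\delta_j^2 .
\]
Since $2^jb_{2^j}\ge\frac12\min\{1,2^jM_{2^j}^{-1/2}\}$, Cauchy's condensation test gives $\Sigma_k\to\infty$. Item (i) follows from $b_{k+1}/b_k\to1$, Lemma~\ref{le:classical}(iii) and $M_kb_k^2\le1$. Also, $0<\theta_k-\theta_{k+1}\le\delta_k\theta_k/2$. From $1/b_{k+j}\ge1/b_k+j$ we get
\[
\Delta_k\le(b_k^2+b_k)/\Sigma_k^2\le2\delta_k\theta_k^2,
\]
whereas $\delta_{k+1}/\delta_k\to1$ gives $\Delta_k/\delta_k^2\to\infty$. Define
\[
\rho_k=\sqrt{\Delta_k}+\delta_k/\varepsilon,\qquad\omega_k=\sum_{j<k}\delta_j/\rho_j,\qquad\xi_k=\rho_k\exp(\ii\omega_k).
\]
Then (ii) holds. Item (iii) follows from $\delta_k/\rho_k\to0$ and
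\[
0<\rho_k-\rho_{k+1}\le\delta_k^2/\sqrt{\Delta_k}+(\delta_k-\delta_{k+1})/\varepsilon=o(\delta_k).
\]

For (iv), let $j>k$ and $\psi=|\exp(\ii\omega_j)-\exp(\ii\omega_k)|$. Summing the inequalities $\sqrt{\Delta_i}-\sqrt{\Delta_{i+1}}\ge\delta_i^2/(2\rho_i)$, we obtain
\begin{equation}\label{eq:radial}
\rho_k-\rho_j\ge\tfrac12\delta_j(\omega_j-\omega_k)+(\delta_k-\delta_j)/\varepsilon .
\end{equation}
Moreover, $|\xi_j-\xi_k|^2=(\rho_k-\rho_j)^2+\rho_j\rho_k\psi^2$. Hence
\[
|T_j-T_k|\le\delta_k-\delta_j+\delta_j\psi\le\varepsilon(\rho_k-\rho_j)+\varepsilon\rho_j\psi\le2\varepsilon|\xi_j-\xi_k| .
\]
If $\rho_k-\rho_j\ge\delta_k$, then $|\xi_j-\xi_k|\ge\delta_k$. Otherwise, \eqref{eq:radial} gives $\delta_j\ge(1-\varepsilon)\delta_k$, and then $\delta_k/\rho_k\le\omega_j-\omega_k\le2/(1-\varepsilon)<\pi$. In this case
\[
|\xi_j-\xi_k|\ge2(\rho_k-\delta_k)\sin\frac{\delta_k}{2\rho_k}=(1-o(1))\delta_k.\qedhere
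\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:drift}]
Fix $0<\varepsilon<\min\{1/10,\alpha L/K\}$, where $K$ is the absolute constant of Step 3. Fix $\Gamma\ge1$ with $\alpha^2\max_ka_k\le\varepsilon^2\Gamma^2$. Fix also a finite set $U$ of unit vectors of $\mathbb C\times\R$, all with last coordinate $-\varepsilon/2$, such that every unit vector of $\mathbb C\times\{0\}$ is within $3\varepsilon/4$ of $U$. Note that $U\cap(-U)=\varnothing$.

We shift the sequences of Lemma~\ref{le:spiral} so that the index $k\ge0$ stands for the former index $k+k_0$, with $k_0$ large. From now on, $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$, uniformly in all other indices. With $m_0:=2$, monotonicity of $(M_k)$ gives $m_{k-1}\delta_k^2=o(1)$.

\emph{Step 1: the orbit.} Write points of $\R^7$ as $x=(p,\eta,\lambda)$, with $p\in\mathbb C\times\R$, $\eta\in\R$ and $\lambda=(\sigma,h)\in\mathbb C\times\R$. Let $e$ be the unit vector of the $h$-axis. Put $\nu_k=\varepsilon\delta_k$, $\sigma_k=\varepsilon\xi_k$ and
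\[
p_k=(\xi_k,\theta_k),\qquad\eta_k=|\sin(\nu_0+\dots+\nu_k)|,\qquad\lambda_k=(\sigma_k,8|\sigma_k|^2/\Gamma).
\]
Let $P_k=(p_k,\eta_k,\lambda_k)$. Since $\nu_k\to0$ and $\sum_k\nu_k=\infty$, the cluster set of $(P_k)$ is the segment
\[
J=\{(0,\eta,0):0\le\eta\le1\}.
\]
We shall arrange that $\CC^*=J$ and $x^k=P_k$ for all $k\ge1$.

Let $r_k=(16\sigma_k,-\Gamma)$. For $j\ne k$, direct computation and Lemma~\ref{le:spiral}(iv) give
\begin{equation}\label{eq:label}
\begin{gathered}
\langle r_k,\lambda_j-\lambda_k\rangle=-8|\sigma_j-\sigma_k|^2,\\
|\sigma_j-\sigma_k|\ge(1-o(1))\nu_k,\qquad\|\lambda_j-\lambda_k\|=(1+o(1))|\sigma_j-\sigma_k| .
\end{gathered}
\end{equation}
For $k\ge1$, choose $u_k\in U$ within $3\varepsilon/4$ of $(T_k/\delta_k,0)$, and put
\[
d_k=\langle p_k-p_{k-1},u_k\rangle u_k,\qquad f_k=(d_k,0,r_k)\in\R^7 .
\]
By Lemma~\ref{le:spiral}, $p_k-p_{k-1}=(T_k,0)+o(\delta_k)$. Hence $d_k=\|d_k\|u_k$ and
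\begin{equation}\label{eq:d}
\|p_k-p_{k-1}-d_k\|\le\nu_k,\qquad\|d_k-(T_k,0)\|\le\nu_k .
\end{equation}

\emph{Step 2: the feasible set.} For each $k\ge1$, apply Lemma~\ref{le:timer} with
\begin{gather*}
\hat w=P_{k-1}+(d_k,0,0),\quad u=(u_k,0,0),\quad c_0=(0,0,\lambda_k-\lambda_{k-1}),\quad r=(0,0,r_k),\\
s_0=\|d_k\|,\qquad\Lambda=1-\langle p_k,u_k\rangle,\qquad q=m_{k-1}-1 .
\end{gather*}
Then $w_0=P_{k-1}$ and $v=P_{k-1}+f_k$. Conditions \eqref{eq:timer} hold because
\[
S=(8+o(1))\nu_k^2,\qquad\|c_0\|=(1+o(1))\nu_k,\qquad\Lambda=1+o(1),\qquad\varrho=o(1).
\]
Let $\beta_k$ be given by item (ii) of that lemma, so $0<\Gamma\beta_k\le(6+o(1))\nu_k^2$. The ends of the long segment are
\[
Z_k^\pm=(p_{k-1}+d_k\pm\Lambda u_k,\ \eta_{k-1},\ \lambda_k)+\beta_ke .
\]
Their $p$-components satisfy $p(Z_k^\pm)=\pm u_k+o(1)$ and $\langle u_k,p(Z_k^+)\rangle=1$.

Let $\CC$ be the closed convex hull of the \emph{generators} $P_k$ $(k\ge0)$ and $Z_k^\pm$ $(k\ge1)$. It is compact and contains $J$. The generators, and hence all points of $\CC$, satisfy
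\begin{equation}\label{eq:onC}
0\le\eta\le1,\qquad\Gamma h\ge8|\sigma|^2,\qquad\langle r_k,\lambda-\lambda_k\rangle\le0\quad\text{for all }k.
\end{equation}

\emph{Step 3: the operator.} Let $\BB_k\subset\R^3$ be the closed ball with center $p_k$ and radius $\delta_k/4$. The set $\BB=\{0\}\cup\bigcup_{k\ge1}\BB_k$ is closed. For $j\ne k$, Lemma~\ref{le:spiral}(iv) and \eqref{eq:d} give
\[
\dist(\BB_j,\BB_k)\ge|\xi_j-\xi_k|/3,\qquad\|d_j-d_k\|\le5\varepsilon|\xi_j-\xi_k| .
\]
So the map $W=(W_1,W_2)$ that equals $(d_k,16\sigma_k)$ on $\BB_k$ and vanishes at $0$ is $63\varepsilon$-Lipschitz on $\BB$. Extend it to $\R^3$ by Lemma~\ref{le:classical}(ii), and put
\[
\Phi(p)=\langle W_1(p),p\rangle+\tfrac1{32}|W_2(p)|^2,\qquad\varphi(p)=\max\{0,\ \Phi(p)+\varepsilon\dist(p,\BB)^2\}.
\]
Define
\[
-\alpha F(p,\eta,\lambda)=\Big(W_1(p)-\varphi(p)\frac p{\|p\|^2},\ 0,\ \big(W_2(p),-\Gamma\big)\Big),
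\]
where the term containing $\varphi$ is zero at $p=0$. On $\BB_k$, Lemma~\ref{le:spiral}(ii) gives
\[
\Phi\le O(|\xi_k|^2)-\tfrac\varepsilon2\|d_k\|\theta_k<0.
\]
Thus $\varphi=0$ there, and
\begin{equation}\label{eq:const}
-\alpha F(x)=f_k\qquad\text{whenever }p\in\BB_k .
\end{equation}

For $0<\|p'\|\le\|p\|$, we have $\varphi(p')=O(\varepsilon\|p'\|^2)$ and $|\varphi(p)-\varphi(p')|=O(\varepsilon\|p\|\|p-p'\|)$, with absolute constants. Therefore
\[
\Big\|\frac{\varphi(p)p}{\|p\|^2}-\frac{\varphi(p')p'}{\|p'\|^2}\Big\|\le\frac{|\varphi(p)-\varphi(p')|}{\|p\|}+\varphi(p')\frac{\|p-p'\|}{\|p\|\|p'\|}=O(\varepsilon\|p-p'\|).
\]
By continuity at $p=0$, the map $\alpha F$ is $K\varepsilon$-Lipschitz for an absolute constant $K$. So $F$ is $L$-Lipschitz.

Every $x^*\in J$ is a solution, since $\alpha F(x^*)=\Gamma e$ and $h\ge0$ on $\CC$. For $x\in\CC$ and $x^*\in J$, \eqref{eq:onC} gives
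\[
-\alpha\langle F(x),x-x^*\rangle=\langle W_1(p),p\rangle-\varphi(p)+\langle W_2(p),\sigma\rangle-\Gamma h\le\Phi(p)-\varphi(p).
\]
The right side is negative on each $\BB_k$ and also outside $\BB$. If $p=0$, the left side equals $-\Gamma h$, which is negative unless $x\in J$. Thus $\langle F(x),x-x^*\rangle>0$ for all $x\in\CC\setminus J$. It follows that $\CC^*=J$ and that the problem is $L$-admissible. Finally, $\|F\|\ge\Gamma/\alpha$ everywhere, so $\gamma_k\le\varepsilon^2$ for all $k$.

\emph{Step 4: the second loop.} We show that, for $k\ge1$ and $\gamma\le\varepsilon^2$,
\begin{equation}\label{eq:second}
\FW(P_{k-1},\,P_{k-1}+f_k,\,\gamma,\,m_{k-1})=P_k .
\end{equation}
At each step, one generator will beat all the others by a common positive margin. It is then the unique maximizer over $\CC$.

At $\ell=0$, the oracle maximizes $V(x)=\langle d_k,p\rangle+\langle r_k,\lambda-\lambda_k\rangle$. We have
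\[
V(Z_k^+)\ge\|d_k\|-(6+o(1))\nu_k^2.
\]
If $j\ne k$ and $u_j=u_k$, then $V(Z_j^+)\le\|d_k\|-(8-o(1))\nu_k^2$ by \eqref{eq:label}. Every other generator has $\langle u_k,p\rangle\le1-\chi$, where $\chi>0$ depends only on $U$, and so it has $V\le(1-\chi)\|d_k\|$. Since $\nu_k^2=o(\|d_k\|)$, the point $Z_k^+$ is the unique maximizer of $\langle f_k,\cdot\rangle$ over $\CC$.

Let $1\le\ell\le q$, and assume that the loop has so far followed Lemma~\ref{le:timer}. By item (i) of that lemma,
\[
v-w_\ell=\big((-1)^\ell s_\ell u_k,\ 0,\ r_k+o(\nu_k)\big),\qquad0<s_\ell=O(\nu_k^2).
\]
The oracle maximizes $V(x)=\langle v-w_\ell,x-(0,0,\lambda_k)\rangle$. The last coordinate of the residual is negative, so the heights $\beta_j$ only lower $V$. By \eqref{eq:label}, every generator of index $j\ne k$ satisfies
\[
V\le(1+o(1))s_\ell-8|\sigma_j-\sigma_k|^2+o(\nu_k)|\sigma_j-\sigma_k|\le s_\ell-(8-o(1))\nu_k^2 .
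\]
The point $z_\ell\in\{Z_k^+,Z_k^-\}$ of the lemma has $V(z_\ell)\ge s_\ell-(6+o(1))\nu_k^2$, and it beats the opposite end. So only $z_\ell$ and $P_k$ compete. Now
\[
P_k-(\hat w+c_0)=(p_k-p_{k-1}-d_k,\ \eta_k-\eta_{k-1},\ 0)
\]
is orthogonal to $v-w_\ell$, by the definition of $d_k$. Lemma~\ref{le:timer}(ii) therefore shows that the oracle returns $z_\ell$ if $\ell<q$, and $P_k$ if $\ell=q$.

For $1\le\ell\le q$, Lemma~\ref{le:timer}(i), \eqref{eq:d} and $|\eta_k-\eta_{k-1}|\le\nu_k$ give
\begin{gather*}
g_\ell\ge\langle v-w_\ell,P_k-w_\ell\rangle=(8+o(1))\nu_k^2,\\
\|P_k-w_\ell\|^2\le(3+o(1))\nu_k^2,\qquad\gamma\|w_\ell-P_{k-1}\|^2\le2\nu_k^2 .
\end{gather*}
So the test fails at each of these steps, and $\tau_q=1$. Hence $w_{q+1}=P_k$, which is \eqref{eq:second}.

\emph{Step 5: the first loop and the conclusion.} Take $x^1=P_1$, and suppose that $x^k=P_k$. By \eqref{eq:const}, the first loop of iteration $k$ has target $v=P_k+f_k$. By Step 4, its first oracle answer is $Z_k^+$. Since $g_0=(1+o(1))\|d_k\|$ and $\|Z_k^+-P_k\|=1+o(1)$, Lemma~\ref{le:fw}(i) gives, whatever the later answers are,
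\[
\|v-y^k\|^2\le\|v-w_1\|^2=\|f_k\|^2-(1+o(1))\|d_k\|^2=\|r_k\|^2+o(\delta_k^2).
\]
On the other hand, the last inequality in \eqref{eq:onC} yields
\[
\|v-y^k\|^2\ge\|p_k+d_k-p(y^k)\|^2+\|r_k\|^2.
\]
Thus $p(y^k)=p_k+d_k+o(\delta_k)$. By \eqref{eq:d} and Lemma~\ref{le:spiral}, this point is within $\nu_k+o(\delta_k)$ of $p_{k+1}$, so it belongs to $\BB_{k+1}$. Hence $-\alpha F(y^k)=f_{k+1}$, and \eqref{eq:second} gives $x^{k+1}=P_{k+1}$. By induction, the cluster set of $(x^k)$ is $J=\CC^*$.
\end{proof}

Theorem~\ref{th:upper}(ii) and Theorem~\ref{th:drift} with $M_k=m_k$ give the announced characterization.

\begin{corollary}\label{cor:main}
Let $0<\alpha<1/L$, and let $m_k\ge2$ be nondecreasing with $m_{k+1}/m_k\to1$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] on every $L$-admissible problem, every sequence generated by Algorithm~\ref{alg:eg} converges to a solution;
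\item[(ii)] the same holds on every $L$-admissible problem in $\R^7$;
\item[(iii)] $\sum_km_k^{-1/2}<\infty$.
\end{enumerate}
For instance, with $s\ge0$, the budget $m_k=2+\lfloor k^2\log^s(k+1)\rfloor$ guarantees convergence exactly when $s>2$.
\end{corollary}

\section{Conclusions}\label{sec:concl}
The constant step size theorem of \cite{DFU} survives truncation of the inner loops, but only for large budgets. Among regularly growing budgets, the condition obtained by adding up worst-case FW errors cannot be weakened at all, even though the loops start at the current iterate and use exact line search. The examples also suggest a remedy. By Remark~\ref{rem:best}, returning the inner iterate of smallest gap makes $k^{1+\epsilon}$ steps sufficient, whereas $k^2\log^2k$ steps can fail when the last iterate is returned.

Three questions remain open. We do not know whether monotonicity of $F$ allows a slower growth than in Corollary~\ref{cor:main}; Theorem~\ref{th:cycle} only excludes constant budgets $m\ge3$. We do not know whether $\sum_k1/m_k<\infty$ is necessary for the variant in Remark~\ref{rem:best}. Finally, we have not treated the line search method of \cite{DFU}.

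\end{document}
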